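\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\cW}{{\cal W}}
\newcommand{\E}{{\bf E}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\eps}{\epsilon}
\newcommand{\term}[1]{\underline{\emph{#1}}}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Dropout can hijack a whole layer: \\ how weight scaling fails at the optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained with dropout is normally used with dropout switched off.
We determine what the optimizers of the dropout criterion then predict, for networks with $K$ inputs
and one hidden layer of $n$ rectified linear units, on a family of problems whose label is the average of the inputs.
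With dropout probability $1/2$, every optimizer is asymptotically correct when $1\ll n\ll K$.
When $K\ll n\ll K^2$, every optimizer is asymptotically correct under dropout and asymptotically \emph{zero} without it.
Its hidden layer is given over to units that fire only when one particular input has been dropped.
More generally, for dropout probability $q\le 1/(k+1)$ and $K^k\ll n\ll K^{k+1}$, the prediction converges to
$\sum_{i=0}^k(-q/(1-q))^i$ times the label. At superpolynomial, subexponential widths it converges to $1-q$ times the label.
Thus standard dropout can be inconsistent on noiseless linear regression, and widening the network is enough to cause the failure.
\end{abstract}

\section{Introduction}

Dropout \cite{HSKSS12,Sri14} has two parts. During training, nodes are deleted at random and the survivors are scaled up to compensate.
At prediction time the intact network is evaluated once, as a substitute for averaging over all of the thinned networks.
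This second part is known as weight scaling. It is exact for linear networks, and approximations and experiments support it for
nonlinear ones \cite{BS14,WGCB14}. However, the training criterion never evaluates the intact network.
To understand the inductive bias of dropout, we need to know what the optimizers of the criterion do when dropout is switched off.

Helmbold and Long \cite{HL16} formalized this question through the \term{dropout aversion} of a distribution,
the largest excess risk of an intact network that minimizes the dropout criterion. They proved that it has several scale invariances.
They also found that optimizers use negative weights on simple monotone data, because negative weights can reduce the variance that dropout creates.
This led them to suggest that, when a sparse layer feeds a wider one, variance control may ``hijack'' some of the wide layer.

We show that it can take the whole layer, and we compute the resulting aversion.
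Here is one distribution covered by all of our results. With probability $1/2$ the input is $\bzero$.
Otherwise, its $K$ features are independent exponential variables with a common, Gamma distributed, rate.
The label $y$ is the average of the features. One ReLU fits this data exactly, and the features are so redundant that the optimal loss
under dropout tends to zero as $K$ and the width $n$ grow.
Nevertheless, the following hold for \emph{every} optimizer, and for all networks sufficiently close to optimal.

\begin{itemize}
\item Let the dropout probability be $q=1/2$. The intact network predicts $y$ if $1\ll n\ll K$, but it predicts $0$ if $K\ll n\ll K^2$.
A large constant ratio $n/K$ already brings the predictions as close to $0$ as we like, and no larger subexponential width restores consistency.
\item In the second regime, all but a vanishing fraction of the hidden layer's activity comes from
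\term{backup units}, which are silent unless one particular input is missing. This is an extreme form of co-adaptation.
\item These are the first two steps of a staircase. With $\lambda=q/(1-q)$, if $q\le1/(k+1)$ and $K^k\ll n\ll K^{k+1}$, the intact network predicts
$(1-\lambda+\lambda^2-\cdots+(-\lambda)^k)\,y$.
For example, when $q=1/5$ the first four factors are $1$, $3/4$, $13/16$ and $51/64$.
\item For every $q$, at widths that are superpolynomial and subexponential in $K$, the intact network predicts $(1-q)y$.
\end{itemize}

As in \cite{HL16}, we use the square loss, allow arbitrary weights and biases, drop both input and hidden nodes, and
study the population criterion without reference to an optimization algorithm. Our networks have one hidden layer.
The main tool is a lemma that assigns an integer to an arbitrary ReLU, namely the number of inputs that must be dropped for it to fire.
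A small dropout criterion pins down the first few moments of these integers, and the dropout in the hidden layer then selects one distribution with those moments.

\subsection*{Related work}

Wager, et al \cite{WWL13} interpreted dropout in generalized linear models as an adaptive regularizer.
Mianjy, et al \cite{MAV18} and Mianjy and Arora \cite{MA19} described global optimizers in linear networks, where weight scaling introduces no error.
Arora, et al \cite{ABMS21} derived capacity bounds from the penalty due to dropping the hidden nodes of a two-layer ReLU network.
They argued, in response to \cite{HL16}, that dropout does prevent co-adaptation, since it equalizes the contributions of the hidden nodes.
We use their formula for this penalty and their Cauchy-Schwarz step. Our optimizers show that units with equal contributions can still depend
entirely on the absence of specific other nodes.

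Ma, et al \cite{Ma17} bounded the error of weight scaling in terms of operator norms and variances, and proposed penalizing it.
Universal approximation under dropout was proved in \cite{FBLT20,Man22}, with rates in \cite{Yao26}.
The closest of these to our work is by Manita, et al \cite{Man22}. They constructed networks that are accurate both with and without dropout,
gave an example that is accurate only with it, and asked why training should produce the first kind.
Those results concern networks built by hand. We show that optimality can force the second kind, even though the first kind is available.

Input dropout is a missing data problem. Le Morvan, et al \cite{LeM20a,LeM20b} expanded the Bayes predictor for Gaussian data in the missingness indicators,
approximated it with a Neumann series, and used ReLUs that select missingness patterns.
Our upper bounds use similar ideas, together with the inhibition used in the first-one gadget of \cite{HL16}.
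Staircases in approximation error at widths $K^k$ are known for random features \cite{GMMM21}.
Here the approximation error vanishes on every step, and the steps appear in the predictions of the intact network.

Wang, et al \cite{Wan23} observed backup components in a transformer and proposed dropout as a cause; such components also arise without dropout \cite{McG23}.

Section~\ref{s:prelim} sets up the model. Section~\ref{s:main} proves the staircase, apart from one lemma whose proof is in Appendix~\ref{a:unit}.
Section~\ref{s:half} looks more closely at $q=1/2$, Section~\ref{s:general} describes the range of distributions covered, and Section~\ref{s:concl} concludes.

\section{Preliminaries}
\label{s:prelim}

A \term{unit} is a function $h(\bx)=\sigma(\bv\cdot\bx+b')$ of $K$ inputs, where $\sigma(t)=\max(0,t)$.
After moving the magnitude of each output weight into its unit, a network of width $n$ takes the form
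\[
\cW(\bx)=b+\sum_{u=1}^n s_uh_u(\bx),\qquad s_u\in\{-1,1\}.
\]
Its \term{risk} on a distribution $P$ is $R(\cW)=\E_P(\cW(\bx)-y)^2$.

Fix $q\in(0,1)$, and let $p=1-q$ and $\lambda=q/p$. Dropout independently replaces each input and hidden value with $0$ with probability $q$,
and otherwise divides it by $p$. Write $\bz$ for the input after dropout, and $S$ for the number of nonzero components of $\bz$.
The \term{dropout criterion} is the expected square loss under dropout. Averaging over the hidden nodes gives
\[
J_D(\cW)=\E_P(\cW(\bz)-y)^2+\lambda\sum_u\E_P\,h_u(\bz)^2 .
\]

\begin{definition}
A probability density $f$ on $(0,\infty)$ is \term{$\eta$-regular} if $f\le1/\eta$ everywhere and $f\ge\eta$ on $(0,\eta)$.
A \term{source} is a random density $f$ that is almost surely $\eta$-regular for some $\eta>0$, which may depend on $f$.
Given $f$, the features $x_1,x_2,\ldots$ are independent with density $f$ and mean $\mu=\mu(f)$.
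We require that $\E x_1^2<\infty$ and that $\mu$ is not almost surely constant.
The distribution $P_K$ produces $(\bzero,0)$ with probability $1/2$, and otherwise produces
$\bx=(x_1,\ldots,x_K)$ with label $y=\frac1K\sum_lx_l$.
\end{definition}

The mass of $1/2$ on $(\bzero,0)$ follows \cite{HL16}. From now on, $\E$ and the $L_2$ norm $\|\cdot\|$ refer to the nonzero half of $P_K$,
together with the dropout process, and $\E_f$ is conditional on $f$. Functions inside norms are evaluated at $\bz$ unless another argument is shown.
Let $\tau=\|\mu\|$.

\begin{definition}
A source has \term{order $k$} if, for some constants $a>0$ and $a_0\ge0$,
\[
\Big\|\E(\mu\mid x_1,\ldots,x_m)-\frac{a_0+x_1+\cdots+x_m}{a+m}\Big\|^2=O(m^{-k-1}).
\]
It has \term{order $\infty$} if the left side is $0$ for all $m\ge1$.
\end{definition}

Every source has order $0$. If $f(t)=\theta e^{-\theta t}$ and $\theta$ is Gamma with shape $3$ and rate $1$, then the source has order $\infty$, with $a=2$ and $a_0=1$.
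Section~\ref{s:general} shows that an arbitrarily small perturbation gives order $1$ to any source with features in $(0,1]$.

All limits are taken with the source and $q$ fixed, along a sequence of pairs $(K,n)$ in which both entries tend to infinity.
We write $s\ll t$ for $s=o(t)$, and $o_P(1)$ for a function of $f$ that tends to $0$ in probability. The value of the constant $C$ may change from line to line.
The infimum of $J_D$ need not be attained, so we work with a class that contains all optimizers and is never empty.

\begin{definition}
A sequence of networks is \term{near-optimal} if $J_D(\cW)\le\inf J_D+o(1/n)$ on $P_K$, where the infimum is over networks of width $n$.
\end{definition}

An example shows what is at stake. Let $q=1/2$, let $\tilde x$ be the average of the kept features, and let $\zeta=1-2S/K$, which is of order $K^{-1/2}$.
Under dropout, the natural prediction is $\tilde x$. The obvious network uses $n$ copies of one unit to compute the average $\bar z=(1-\zeta)\tilde x$ of $\bz$.
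Its squared distance from $\tilde x$ is of order $1/K$. Compare it with the network
\[
\frac2K\sum_{l=1}^K\sigma(\bar z-\Lambda z_l)\ \longrightarrow\ \frac{2(K-S)}K\,\bar z=(1-\zeta^2)\,\tilde x\qquad(\Lambda\to\infty),
\]
implemented with $n/K$ copies of each unit. This reduces the squared distance to order $1/K^2$, while roughly doubling the $O(1/n)$ variance from the hidden layer.
For $n\gg K$ that is a good trade. But the second network outputs $0$ when no input is dropped. Our task is to show that no other design does as well.

Let $g(\bz)$ be the conditional expectation of $y$ given $\bz$ under $P_K$, and let $J^*$ be its expected square loss.
With $\|\phi\|_*^2=\|\phi\|^2+\phi(\bzero)^2$, we have
\begin{equation}
\label{e:excess}
2(J_D(\cW)-J^*)=\|\cW-g\|_*^2+\lambda\sum_u\|h_u\|_*^2 .
\end{equation}
Predicting $\bar z$ shows that $J^*=O(1/K)$, and clearly $g(\bzero)=O(q^K)$. Define
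\[
L(\bz)=\frac{K+a}K\cdot\frac{a_0+p\sum_lz_l}{a+pK},\qquad \hat g(\bz)=L(\bz)\,\frac{a+pK}{a+S}-\frac{a_0}K .
\]
Then $L(\bzero)=O(1/K)$, and each of $y$, $g$ and $L$ converges to $\mu$ in $\|\cdot\|$.

\begin{lemma}
\label{l:bayes}
For a source of order $k$, $\|g-\hat g\|^2=O(K^{-k-1})$. For order $\infty$, it is $O(q^K)$.
\end{lemma}
{\bf Proof:} Suppose $S\ge1$. Let $X=p\sum_lz_l$ be the sum of the kept features, and let $\mu'$ be the conditional expectation of $\mu$ given those features.
Then $g=(X+(K-S)\mu')/K$, and $\hat g$ is the same expression with $(a_0+X)/(a+S)$ in place of $\mu'$.
Now use $\E(S^{-k-1};S\ge1)=O(K^{-k-1})$. The event $S=0$ has probability $q^K$, and both functions are bounded on it. \qed

\section{Predictions as a function of the width}
\label{s:main}

Let $\beta=q^{-1/2}-1$, and define
\[
\gamma_k=\sum_{i=0}^k(-\lambda)^i,\qquad B_k=\sum_{i=0}^k(\lambda\beta)^i,\qquad \gamma_\infty=p,\qquad B_\infty=\lim_kB_k=1+\sqrt q .
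\]

\begin{theorem}
\label{t:main}
Suppose that the source has order $k$, and that either
\begin{itemize}
\item[(a)] $k$ is a non-negative integer, $q\le1/(k+1)$ and $K^k\ll n\ll K^{k+1}$, or
\item[(b)] $k=\infty$ and $\log K\ll\log n\ll K$.
\end{itemize}
Then
\[
\inf J_D=J^*+\frac{\lambda B_k^2\tau^2+o(1)}{2n},
\]
and every near-optimal sequence of networks satisfies
\[
\E_{P_K}\big(\cW(\bx)-\gamma_k\,y\big)^2\to0 .
\]
In particular, $J_D(\cW)\to0$ while $R(\cW)\to(1-\gamma_k)^2\tau^2/2$.
\end{theorem}

Since one unit achieves zero risk, the last expression is the limiting dropout aversion whenever optimizers exist.

We first construct networks that achieve the stated value. We then prove an identity satisfied by every network with a comparable value.
The identity gives a matching lower bound, and the cases of near equality determine the predictions.

\subsection{Networks built from gates}

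For $A\subseteq[K]=\{1,\ldots,K\}$, let $\chi_A(\bz)$ indicate that $z_l=0$ for all $l\in A$.
A \term{gated term} is a real multiple of $L\chi_A$ or of $\chi_A$. By dominated convergence,
$\sigma(L-\Lambda\sum_{l\in A}z_l)\to L\chi_A$ in $\|\cdot\|_*$ as $\Lambda\to\infty$, and the same holds with $1$ in place of $L$.
So gated terms may be used as signed units when bounding $\inf J_D$. Since setting inputs to zero can only decrease $L$,
\begin{equation}
\label{e:gatenorm}
\|L\chi_A\|\le q^{|A|/2}\|L\|,\qquad \|L\chi_A\|_*\le q^{|A|/2}\|L\|+O(1/K).
\end{equation}

\begin{lemma}
\label{l:allocate}
Let $F$ be a constant plus $F_1+F_2$, with $\|F-g\|_*^2=o(1/n)$. Suppose that, for $i=1,2$, $F_i$ is a finite sum of gated terms whose
$\|\cdot\|_*$ norms total at most $\alpha_i+o(1)$. Suppose also that $F_1$ has $o(n)$ terms and $\|F_2\|_*\ge\alpha_3-o(1)$,
where $\alpha_1,\alpha_2,\alpha_3\ge0$ are constants. Then
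\[
2n(\inf J_D-J^*)\le\lambda\Big(\alpha_1+\sqrt{\alpha_2^2+(\alpha_2^2-\alpha_3^2)/\lambda}\Big)^2+o(1).
\]
\end{lemma}
{\bf Proof:} Let $\alpha_1',\alpha_2'$ be the actual totals, discard terms of norm zero, and fix $t\in(0,1)$.
Split each term $\phi$ of $F_1$ into $\lceil tn\|\phi\|_*/\alpha_1'\rceil$ equal units.
This uses at most $tn+o(n)$ units, whose squared norms total at most $\alpha_1'^2/(tn)$.

For $F_2$, use Maurey's sampling argument (see \cite{Bar93}) with $n_2=(1-t-o(1))n$ units.
Each is independently set to $\alpha_2'\phi/(n_2\|\phi\|_*)$, where the term $\phi$ is chosen with probability $\|\phi\|_*/\alpha_2'$.
Their squared norms total $\alpha_2'^2/n_2$, and the expected squared distance of their sum from $F_2$ is $(\alpha_2'^2-\|F_2\|_*^2)/n_2$.
By (\ref{e:excess}),
\[
2n(\inf J_D-J^*)\le\frac{\lambda\alpha_1^2}t+\frac{\lambda\alpha_2^2+\alpha_2^2-\alpha_3^2}{1-t}+o(1).
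\]
Take the infimum over $t$. \qed

\begin{lemma}
\label{l:upper.a}
In case (a), $2n(\inf J_D-J^*)\le\lambda B_k^2\tau^2+o(1)$.
\end{lemma}
{\bf Proof:} Let $\zeta=(pK-S)/(a+pK)$, so that $\hat g=L/(1-\zeta)-a_0/K$. Put
\[
F=L\sum_{i=0}^k\zeta^i-\frac{a_0}K+e\chi_{[K]},
\]
where $e=O(1/K)$ is chosen to make $F(\bzero)=g(\bzero)$. The second moment of $L$ given the dropout pattern is bounded, and $\E\zeta^{2k+2}=O(K^{-k-1})$.
Also, $1/(1-\zeta)$ is always $O(K)$, and it is at most $2$ outside the exponentially unlikely event $S<pK/2$.
Thus $\|L\zeta^{k+1}/(1-\zeta)\|^2=O(K^{-k-1})$, and Lemma~\ref{l:bayes} gives $\|F-g\|_*^2=O(K^{-k-1})=o(1/n)$.

Let $t=(K-S)/(qK)$, so that $\zeta=(\lambda+o(1))(t-1)$. Let $\bar\chi_j=\binom{K-S}j/\binom Kj$ be the average of $\chi_A$ over sets of size $j$.
Then $q^{-j}\bar\chi_j$ is a polynomial in $t$ of degree $j$ whose coefficients converge to those of $t^j$. Hence
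\[
\sum_{i=0}^k\zeta^i=\sum_{j=0}^k(m_j+o(1))\,q^{-j}\bar\chi_j,\qquad\mbox{where}\quad\sum_jm_jt^j=\sum_{i=0}^k\lambda^i(t-1)^i
\]
and the $o(1)$ terms do not depend on $\bz$. We have $m_j=\lambda^j\sum_{i=0}^{k-j}\binom{j+i}j(-\lambda)^i$.
The ratio of consecutive terms in this alternating sum has magnitude at most $k\lambda\le1$, so $m_j\ge0$.

Apart from its constant, $F$ is therefore a sum of $O(K^k)=o(n)$ gated terms. By (\ref{e:gatenorm}), their norms total at most
$\tau\sum_jm_jq^{-j/2}+o(1)=B_k\tau+o(1)$. Apply Lemma~\ref{l:allocate} with $F_2=0$. \qed

\begin{lemma}
\label{l:upper.b}
Suppose that the source has order $\infty$, that $\log n\ll K$, and that $K^k\ll n$ for a fixed integer $k\ge1$. Then the bound of Lemma~\ref{l:allocate} holds with
\[
\alpha_1=\tau\sum_{j=0}^kpq^{j/2},\qquad\alpha_2=\tau\sum_{j>k}pq^{j/2},\qquad\alpha_3=\tau q^{k+1}.
\]
Consequently, in case (b), $2n(\inf J_D-J^*)\le\lambda B_\infty^2\tau^2+o(1)$.
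\end{lemma}
{\bf Proof:} Write $1/(a+S)=\int_0^1t^{a-1}t^S\,dt$ and expand $t^S=\prod_l(t+(1-t)\ind[z_l=0])$. Evaluating the Beta integrals gives
\[
\frac{a+pK}{a+S}=\sum_{j=0}^Kc_j\bar\chi_j,\qquad c_j=\frac{a+pK}{a+K}\prod_{i=0}^{j-1}\frac{K-i}{K+a-1-i}.
\]
Setting $S=0$ shows that $\sum_jc_j=O(K)$. Choose $m=o(K)$ with $Kq^{m/2}=o(n^{-1/2})$. Then $c_j\to p$ uniformly for $j\le m$.
Let $F=L\sum_{j\le m}c_j\bar\chi_j-a_0/K+e\chi_{[K]}$, where $e=O(m/K)$ makes $F(\bzero)=g(\bzero)$.
By (\ref{e:gatenorm}) and Lemma~\ref{l:bayes}, $\|F-g\|_*^2=o(1/n)$.

Put $e\chi_{[K]}$ and the terms with $j\le k$ in $F_1$, and the remaining terms in $F_2$.
The values of $\alpha_1$ and $\alpha_2$ follow from (\ref{e:gatenorm}), whose $O(1/K)$ terms total $O(m/K)$.
In $\|\cdot\|$ we have $F\to\mu$ and $F_1\to\mu\sum_{j\le k}pq^j$, so $F_2\to q^{k+1}\mu$, which gives $\alpha_3$.
In case (b), $k$ can be arbitrarily large, and $\sum_{j\ge0}pq^{j/2}=1+\sqrt q$. \qed

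\subsection{Finding the gates in an arbitrary network}

Fix $f$, and let $\pi$ be the law of one component of $\bz$. It has an atom of mass $q$ at $0$, and its mean is $\mu$.
A \term{probe} is a signed measure $\kappa$ on $[0,\infty)$ with
\[
\kappa(\{0\})=1,\qquad\int d\kappa=0,\qquad\int t\,d\kappa(t)=0 .
\]
Given a probe, define
\[
\Delta_i(\phi)=q^i\sum_{I\subseteq[K],\,|I|=i}\ \int\phi\;d\big(\kappa^I\otimes\pi^{[K]\setminus I}\big).
\]
A probe annihilates affine functions but detects a jump at zero. For example, $\Delta_i(\chi_A)=\binom{|A|}i\E_f\chi_A$.
The next lemma says that, for a suitable probe, arbitrary units behave in the same way, with an error that does not grow with $K$ or with the weights.

Given units $h_u$ and sets $A_u\subseteq[K]$, write
\[
N_u=\big(\E_fh_u(\bz)^2\big)^{1/2},\qquad N=\sum_uN_u,\qquad j_u=|A_u|,\qquad M_u=\E_f\big(h_u(\bz)\chi_{A_u}(\bz)\big).
\]
By Cauchy-Schwarz,
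\begin{equation}
\label{e:price}
0\le q^{-j_u/2}M_u\le N_u .
\end{equation}

\begin{lemma}
\label{l:unit}
For all $q$, $k$, $\eta>0$ and $\delta>0$, there is a constant $C$ with the following property.
For every $\eta$-regular $f$, every $K$, and every finite family of units, there are a probe with $|d\kappa/d\pi|\le C$ and sets $A_u$ such that
\[
\sum_{i=0}^k\sum_u\Big|\Delta_i(h_u)-\binom{j_u}iM_u\Big|\le\delta N
\qquad\mbox{and}\qquad\sum_{u:\,j_u\ge1}\E_fh_u(\bx)\le\delta N .
\]
\end{lemma}

The proof is in Appendix~\ref{a:unit}. We call $A_u$ the \term{gate} of unit $u$. The second inequality says that units with nonempty gates are nearly silent without dropout.

For a polynomial $\psi$, let $\langle\psi\rangle=\sum_{j\ge0}pq^j\psi(j)$. Note that $\langle\binom ji\rangle=\lambda^i$.

\begin{lemma}
\label{l:moments}
Suppose that the source has order $k<\infty$, that $K^k\ll n$, and that $J_D(\cW)-J^*=O(1/n)$. Then gates, depending on $f$, can be chosen so that
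$\sum_{u:j_u\ge1}\E_fh_u(\bx)=o_P(1)$ and, for every fixed polynomial $\psi$ of degree at most $k$,
\begin{equation}
\label{e:moments}
\psi(0)\,b+\sum_us_u\psi(j_u)M_u=\langle\psi\rangle\mu+o_P(1).
\end{equation}
\end{lemma}

In the first-one gadget of \cite{HL16}, the unit inhibited by $j$ inputs is the active one with probability $pq^j$.
So (\ref{e:moments}) says that every good network reproduces the first $k$ moments of that gadget.

\medskip
{\bf Proof:} We first evaluate $\Delta_i(\hat g)$ for an arbitrary probe, using
\[
\hat g+\frac{a_0}K=\frac{K+a}K\int_0^1t^{a-1}\Big(a_0+p\sum_lz_l\Big)\prod_lt^{\ind[z_l\ne0]}\,dt .
\]
The functions $t^{\ind[z\ne0]}$ and $z\,t^{\ind[z\ne0]}$ of $z$ integrate to $1-t$ and $0$ under $\kappa$, and to $q+pt$ and $t\mu$ under $\pi$. Therefore
\[
\Delta_i\Big(\hat g+\frac{a_0}K\Big)=\frac{K+a}K\,q^i\binom Ki\int_0^1t^{a-1}(1-t)^i(q+pt)^{K-i-1}\big(a_0(q+pt)+(K-i)pt\mu\big)\,dt .
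\]
This does not depend on the probe. Substituting $t=1-s/K$ shows that it converges to $\frac{q^i}{i!}\,p\mu\int_0^\infty s^ie^{-ps}ds=\lambda^i\mu$.

Next, $d\kappa/d\pi$ has mean zero under $\pi$, so the products $\prod_{l\in I}\frac{d\kappa}{d\pi}(z_l)$ are orthogonal for different $I$.
For the probe of Lemma~\ref{l:unit}, this gives
\begin{equation}
\label{e:pin}
|\Delta_i(\cW-\hat g)|\le C^iK^{i/2}\big(\E_f(\cW-\hat g)^2\big)^{1/2}.
\end{equation}
By (\ref{e:excess}) and Lemma~\ref{l:bayes}, $K^{k/2}\|\cW-\hat g\|\to0$. By (\ref{e:excess}) and Cauchy-Schwarz, $\|N\|\le\sum_u\|h_u\|_*=O(1)$.

Let $\eta=\delta$ tend to $0$ slowly enough that the right side of (\ref{e:pin}) is still $o_P(1)$ for $i\le k$.
The probability that $f$ is $\eta$-regular tends to $1$. Apply Lemma~\ref{l:unit} on this event, and use empty gates otherwise.
(Its proof selects the probe from a finite list, so the choices can be made measurably.)
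Since $\delta N=o_P(1)$, and $\Delta_i$ annihilates constants for $i\ge1$, we obtain (\ref{e:moments}) for $\psi(j)=\binom ji$.
These polynomials form a basis. \qed

Units with empty gates are handled by comparing them with their means.

\begin{lemma}
\label{l:jensen}
For every unit $h$, $\ \E_f|h(\bx)-\E_fh(\bz)|\le C\sqrt{{\bf Var}_f\,h(\bz)}$, where $C$ depends only on $q$.
\end{lemma}
{\bf Proof:} Condition on $\bx$. Then $X=\bv\cdot(\bz-\bx)$ is a linear combination of independent centered Bernoulli variables, so $\E X^4\le C(\E X^2)^2$.
By H\"older's inequality, $\E\sigma(-X)=\E|X|/2\ge(\E X^2)^{1/2}/C$. By Cauchy-Schwarz, $\Pr(X\le0)\ge1/C$.
When $X\le0$ we have $h(\bz)\le h(\bx)\le\E(h(\bz)\mid\bx)$, the last step by Jensen's inequality. Hence
\[
\big(\E(h(\bz)\mid\bx)-h(\bx)\big)^2\le C\,{\bf Var}(h(\bz)\mid\bx).
\]
The law of total variance completes the proof. \qed

\subsection{The lower bound and its consequences}

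Let $N_+$ and $N_-$ be the sums of $N_u$ over the units with $s_u=1$ and $s_u=-1$. Let $H_+$ and $H_-$ be the corresponding sums of $h_u(\bzero)$.
Suppose that $2n(J_D(\cW)-J^*)\le\lambda B^2\tau^2+o(1)$ for some constant $B\ge0$. Minkowski's inequality, Cauchy-Schwarz and (\ref{e:excess}) give
\begin{equation}
\label{e:budget}
\|N_+\|+\sqrt{\|N_-\|^2+H_-^2}\ \le\ \sum_u\|h_u\|_*\ \le\ \sqrt{2n(J_D(\cW)-J^*)/\lambda}\ \le\ B\tau+o(1).
\end{equation}
Also $\cW(\bzero)\to0$ by (\ref{e:excess}), so
\begin{equation}
\label{e:bias}
b=H_--H_++o(1)=O(1).
\end{equation}

\medskip
{\bf Proof} (of Theorem~\ref{t:main}): Take a near-optimal sequence. By Lemmas~\ref{l:upper.a} and \ref{l:upper.b},
(\ref{e:budget}) holds with $B=B_k$ in case (a) and with $B=B_\infty$ in case (b).
In case (b), we now let $k$ denote an arbitrary fixed integer. In both cases, choose gates using Lemma~\ref{l:moments}.

\emph{The value of the criterion.} Let $\ell(j)=\sum_{i=0}^k\beta^i\binom ji$. Then $\ell(0)=1$, $\langle\ell\rangle=B_k$, and
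$0\le\ell(j)\le(1+\beta)^j=q^{-j/2}$ for all integers $j\ge0$. So (\ref{e:price}) and (\ref{e:moments}) give
\[
N_+\ge B\mu-b-o_P(1).
\]
(In case (b), this follows because it holds with every $B_k$ in place of $B$.)
The positive part of $B\mu-b-N_+$ is at most $B\mu+O(1)$, so it also tends to $0$ in $L_2$.
Let $\varrho=\E\mu/\tau$, which lies in $(0,1)$ because $\mu$ is not constant. Using (\ref{e:bias}),
\[
\|N_+\|\ge\E(\mu N_+)/\tau\ge B\tau-\varrho H_-+\varrho H_+-o(1).
\]
Comparison with (\ref{e:budget}) yields $\sqrt{\|N_-\|^2+H_-^2}-\varrho H_-+\varrho H_+\le o(1)$.
Thus $H_+$, $H_-$ and $\|N_-\|$ tend to $0$, and both $\|N_+\|$ and $\E(\mu N_+)/\tau$ tend to $B\tau$. It follows that
\begin{equation}
\label{e:tight}
b\to0,\qquad\|N_-\|\to0,\qquad\|N-B\mu\|\to0 .
\end{equation}
Every inequality in (\ref{e:budget}) is therefore asymptotically tight, which proves the formula for $\inf J_D$.

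\emph{Reduction to the ungated units.} Define the \term{slack} of unit $u$ to be $\xi_u=N_u-s_u\ell(j_u)M_u$. Then
\begin{equation}
\label{e:slack}
\xi_u\ge N_u-\ell(j_u)M_u\ge\big(q^{-j_u/2}-\ell(j_u)\big)M_u\ge0 .
\end{equation}
By (\ref{e:moments}) and (\ref{e:tight}), the total slack is $\Xi=(B-B_k)\mu+o_P(1)$.
If $j_u=0$, then $M_u=\E_fh_u(\bz)$ and ${\bf Var}_f\,h_u(\bz)=N_u^2-M_u^2\le2N_u\xi_u$.
Let $Y=\sum_{u:j_u=0}s_uM_u$. Lemmas~\ref{l:moments} and \ref{l:jensen}, with Cauchy-Schwarz, give
\begin{equation}
\label{e:reduce}
\E_f|\cW(\bx)-Y|\le C\sqrt{N\Xi}+o_P(1),
\end{equation}
where $C$ depends only on $q$. Moreover, for every $\psi$ of degree at most $k$, (\ref{e:moments}) gives
\begin{equation}
\label{e:Y}
|Y-\langle\psi\rangle\mu|\le\sum_u\big|\psi(j_u)-\ind[j_u=0]\big|\,M_u+o_P(1).
\end{equation}

\emph{Case (a).} Here $\Xi=o_P(1)$. Take $\psi(j)=\sum_{i=0}^k(-1)^i\binom ji$, so that $\psi(0)=1$ and $\langle\psi\rangle=\gamma_k$. For $j\ge1$,
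\[
|\psi(j)|=\binom{j-1}k\le\binom j{k+1}\le\beta^{-k-1}\big(q^{-j/2}-\ell(j)\big).
\]
By (\ref{e:slack}), the sum in (\ref{e:Y}) is at most $\beta^{-k-1}\Xi$. Hence $\E_f|\cW(\bx)-\gamma_k\mu|=o_P(1)$.

\emph{Case (b).} The sequences $(q^{j/2}\psi(j))_{j\ge0}$, for polynomials $\psi$, are uniformly dense among the sequences that tend to zero.
Indeed, if a summable sequence $(w_j)$ annihilates all of them, then $\sum_jw_jt^j$ vanishes to infinite order at $t=\sqrt q$, so $w=0$.
Density follows from the Hahn-Banach theorem.

Given $\eps>0$, we may therefore choose $\psi$ with $|\psi(j)-\ind[j=0]|\le\eps q^{-j/2}$ for all $j$.
Then $|\langle\psi\rangle-p|\le\eps B_\infty$, and the sum in (\ref{e:Y}) is at most $\eps N$ by (\ref{e:price}).
Choose $k\ge\deg\psi$ with $B_\infty-B_k\le\eps^2$. Now (\ref{e:reduce}) gives $\E_f|\cW(\bx)-p\mu|\le C\eps\mu+o_P(1)$.
Since $\eps$ is arbitrary, the left side is $o_P(1)$.

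\emph{Convergence in mean square.} In both cases, $\cW(\bx)$ converges in probability to the claimed multiple of $\mu$. By Jensen's inequality,
\[
|\cW(\bx)|\le|b|+\E\Big(\sum_uh_u(\bz)\;\Big|\;\bx\Big),\qquad\mbox{and}\qquad\sum_uh_u(\bz)=\cW(\bz)-b+2\sum_{u:\,s_u=-1}h_u(\bz).
\]
We have $\|\cW(\bz)-y\|^2\le2J_D(\cW)\to0$, and the last sum has norm at most $\|N_-\|\to0$.
So $|\cW(\bx)|$ is at most $\mu$ plus a term that vanishes in $L_2$, and $\cW(\bx)^2$ is uniformly integrable.
Since also $\|y-\mu\|\to0$ and $\cW(\bzero)\to0$, the proof is complete. \qed

\section{Dropout probability $1/2$}
\label{s:half}

\subsection{A layer of backup units}

When $q=1/2$ we have $\gamma_1=0$. The next theorem shows that this zero does not come from cancellation at the output node.

\begin{theorem}
\label{t:backup}
Let $q=1/2$, let the source have order $1$, and let $K\ll n\ll K^2$. Every near-optimal sequence satisfies $\|\sum_uh_u(\bx)\|\to0$.
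Furthermore, while $\sum_uN_u=\sqrt2\,\mu+o_P(1)$,
\[
\sum_u\ \min_{l\in[K],\ c\ge0}\Big(\E_f\big(h_u(\bz)-c\,\ind[z_l=0]\big)^2\Big)^{1/2}=o_P(1).
\]
\end{theorem}
{\bf Proof:} By Jensen's inequality, $\|\sum_uh_u(\bx)\|\le\|\cW(\bx)\|+|b|+2\|N_-\|$, which tends to $0$ by Theorem~\ref{t:main} and (\ref{e:tight}).
The value of $\sum_uN_u$ is also in (\ref{e:tight}). For the last claim, use the gates and slacks from the previous proof, with $k=1$.

If $j_u=1$, take $\{l\}=A_u$ and $c=2M_u$. The squared distance is $N_u^2-2M_u^2\le2N_u\xi_u$.
For the other units take $c=0$, so that the distance is $N_u$.
If $j_u\ge2$, then $2^{-j_u/2}\ell(j_u)\le\sqrt2-1/2<1$, so $N_u\le C\xi_u$.
If $j_u=0$, then $N_u\le\xi_u+M_u\le\xi_u+\E_fh_u(\bx)+C\sqrt{N_u\xi_u}$ by Lemma~\ref{l:jensen}.
The total is at most $C\Xi+C\sqrt{N\Xi}+\sum_u\E_fh_u(\bx)=o_P(1)$. \qed

Since Theorem~\ref{t:main} holds along every sequence, it has a finite form. For $q=1/2$, a source of order $1$ and any $\eps>0$, there is a $C$ such that
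\[
CK\le n\le K^2/C\quad\mbox{and}\quad J_D(\cW)\le\inf J_D+\frac1{Cn}\qquad\mbox{imply}\qquad\E_{P_K}\cW(\bx)^2\le\eps .
\]
Otherwise, counterexamples for $C=1,2,\ldots$ would form a near-optimal sequence contradicting the theorem.
So the failure already occurs at a width that is linear in $K$.

\subsection{Larger widths}

For $q=1/2$, Theorem~\ref{t:main} does not identify the predictions at polynomial widths from $K^2$ upward. We can still show that they are wrong.

\begin{theorem}
\label{t:persist}
Let $q=1/2$ and let the source have order $\infty$. If $K\ll n$ and $\log n\ll K$, then every near-optimal sequence has $\liminf R(\cW)>0$.
\end{theorem}
{\bf Proof:} Lemma~\ref{l:upper.b} with $k=1$ has $\alpha_1=\alpha_2=(2+\sqrt2)\tau/4$ and $\alpha_3=\tau/4$.
It shows that (\ref{e:budget}) holds with $B=2.035$. Choose gates by Lemma~\ref{l:moments} with $k=1$, and let $T_u=\E_fh_u(\bx)$.

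If $j_u=0$, then $0\le M_u-T_u\le N_u/\sqrt2$. To see this, write the activation of the unit on $\bz$ as $m+X$, where $m$ is its activation on $\bx$.
Given $\bx$, the variable $X$ is symmetric, so $M_u-T_u=\E_f\sigma(X-|m|)$.
The integrand is at most $h_u(\bz)$ and is nonzero with probability at most $1/2$, so Cauchy-Schwarz applies.

Let $\psi(j)=1.14j-0.6$, which satisfies $0\le\psi(j)\le2^{j/2}$ for integers $j\ge1$. By (\ref{e:moments}),
\[
\sum_us_u\big(\psi(j_u)M_u+1.5\,T_u\big)=0.54\mu+1.5\,\E_f\cW(\bx)-0.9\,b+o_P(1).
\]
The $T_u$ with $j_u\ge1$ total $o_P(1)$. Apart from these, a unit with $s_u=1$ contributes at most $N_u$ to the left side,
and a unit with $s_u=-1$ contributes at most $0.6N_u/\sqrt2$.

Suppose that $R(\cW)\to0$ along a subsequence. Then $\E_f\cW(\bx)=\mu+o_P(1)$, so by (\ref{e:bias}),
\[
2.04\,\mu\le N_++\frac{0.6}{\sqrt2}N_-+0.9\,H_-+o_P(1).
\]
Take norms, using dominated convergence. Since $0.6^2/2+0.9^2<1$, (\ref{e:budget}) gives $2.04\tau\le2.035\tau$, a contradiction. \qed

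\section{Other distributions and implications}
\label{s:general}

Theorem~\ref{t:backup} requires only order $1$, and this does not depend on a special choice of the features' distribution.

\begin{lemma}
\label{l:tilt}
Let $f_0$ be any random or fixed density on $(0,1]$ that is almost surely $\eta$-regular for some $\eta>0$.
Let $\theta$ be an independent Gaussian with mean $0$ and any variance $s^2>0$. Then $f(t)\propto f_0(t)e^{\theta t}$ is a source of order $1$.
\end{lemma}
{\bf Proof:} Regularity is preserved, with a new $\eta$, and $\mu$ is strictly increasing in $\theta$.
Given $f_0$ and $x_1,\ldots,x_m$, the logarithmic derivative of the posterior density of $\theta$ is $\sum_{l\le m}x_l-m\mu-\theta/s^2$.
Its posterior mean is zero. Averaging over $f_0$,
\[
\E(\mu\mid x_1,\ldots,x_m)=\frac1m\sum_{l\le m}x_l-\frac{\E(\theta\mid x_1,\ldots,x_m)}{ms^2}.
\]
The last term has norm at most $1/(ms)$, so we may take $a=1$ and $a_0=0$. \qed

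By concentrating $f_0$ near $1$, we obtain arbitrarily small perturbations of the distribution on $(\bzero,0)$ and $((1,\ldots,1),1)$ studied in \cite{HL16}.
For a fixed $f_0$, using a conjugate prior for $\theta$ instead gives a source of order $\infty$ \cite{DY79}.
Each feature may also be multiplied by its own nonzero constant, by the scale invariance of dropout \cite{HL16}.
Finally, giving the hidden layer its own dropout probability in $(0,1)$ changes only the coefficient of the sum in (\ref{e:excess}),
and leaves the predictions in Theorem~\ref{t:main} as they are.

Closely related methods succeed on these distributions. A single unit with input weights $K^{-3/4}$ and output weight $K^{-1/4}$ computes $y$,
so weight decay of any fixed strength has risk $O(K^{-1/2})$ at every width.
Dropout in a linear model has risk $O(1/K)$, since there $R\le J_D$.
Even the networks of Theorem~\ref{t:backup} predict well if their outputs are averaged over dropout patterns,
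because the risk of that average is at most $J_D=O(1/K)$.

The \term{dropout penalty} $J_D-R$ was shown in \cite{HL16} to be negative for a particular choice of weights.
Theorem~\ref{t:main} shows that it can be negative at every optimizer. In the setting of Theorem~\ref{t:backup} it converges to $-\tau^2/2$, cancelling the entire risk.

\section{Conclusions}
\label{s:concl}

On the distributions studied here, a narrow network is best off averaging out the noise from input dropout.
Once the width is a large multiple of the number of inputs, it is cheaper to cancel that noise with units that respond to missing inputs.
The change improves the dropout criterion by only $O(1/K)$, but it alters the predictions of the intact network by a constant factor, and for $q=1/2$ it erases them.
Thus a small dropout loss, a small variance at the output and global optimality do not together justify weight scaling.

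Several questions remain. We have not found the limiting predictions when $n$ is proportional to a power of $K$, or on the steps with $q>1/(k+1)$.
Our theorems concern one trainable hidden layer and conditionally independent, identically distributed features, and the proof uses the mass at the origin to control the output bias.
The gates that we construct also use large negative weights. It would be interesting to know how quickly gradient descent develops them,
and how tight a max-norm constraint of the kind recommended in \cite{Sri14} must be to prevent them.

\small
\normalsize

\appendix
\section{Table of Notation}

\begin{tabular}{|c|l|}
\hline
Notation & Meaning \\ \hline
$K$, $n$ & the numbers of inputs and hidden units \\
$q$, $p$, $\lambda$, $\beta$ & the dropout probability, $1-q$, $q/p$, and $q^{-1/2}-1$ \\
$\bx$, $\bz$, $S$ & the input, the input after dropout, and the number of nonzero components of $\bz$ \\ \hline
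$f$, $\mu$, $\tau$ & the random feature density, its mean, and $\|\mu\|$ \\
$\pi$, $\kappa$ & the law of $z_l$ given $f$, and a probe \\
$g$, $\hat g$, $J^*$ & the Bayes predictor under dropout, its explicit approximation, and the loss of $g$ \\
$\|\phi\|_*^2$ & $\E\phi(\bz)^2+\phi(\bzero)^2$ \\ \hline
$\chi_A$ & the indicator that all inputs in $A$ are zero \\
$A_u$, $j_u$ & the gate of unit $u$ and its size \\
$M_u$, $N_u$ & $\E_f(h_u\chi_{A_u})$ and $(\E_fh_u^2)^{1/2}$ \\
$N_\pm$, $H_\pm$ & the sums of $N_u$ and of $h_u(\bzero)$ over the units of each sign \\ \hline
\end{tabular}

\section{Proof of Lemma~\ref{l:unit}}
\label{a:unit}

In this appendix $f$ is fixed, all expectations are conditional on it, and $C$ depends only on $q$, $k$ and $\eta$.
The gate of a unit will be the set of inputs on which its weights are very large.
The main work is to show that the many remaining inputs have a negligible total effect.

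After rescaling the features by $1/\eta$, the continuous part of $\pi$ has a density that is at most $1$ everywhere and at least $c_0=p^2\eta^2$ on $(0,1)$.
We split off a smooth component, a standard device (see, e.g., \cite{BC16}).
Let $\rho$ be the probability density proportional to $(t(1-t))^{4k+1}$ on $(0,1)$. Choose $c\in(0,p)$ with $c\rho\le c_0/2$, and write $\pi=c\rho+(1-c)\pi'$.
Thus each coordinate is independently \term{marked} with probability $c$. It is drawn from $\rho$ if marked, and from $\pi'$ otherwise.

Let $\delta_0$ be the point mass at $0$, and let $U_t$ be the uniform distribution on $(0,t)$. For $0<\eps\le1/2$, we use the probe
\[
\kappa=\delta_0-\frac{U_\eps-\eps U_1}{1-\eps}.
\]
Its total variation is at most $4$, and $|d\kappa/d\pi|\le C/\eps$. We need three elementary facts.

\begin{itemize}
\item[(F1)] If $\phi\ge0$ is convex, then its integrals under $\delta_0$, $U_\eps$ and $U_1$ are at most $C\int\phi\,d\pi'$, and hence at most $C\int\phi\,d\pi$.
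This follows from $\pi'\ge q\delta_0+(c_0/2)U_1$ and $\phi(\eps t)\le\phi(0)+\phi(t)$.
Consequently, changing the laws of at most $k$ coordinates from $\pi$ or $\pi'$ to any of these three multiplies the second moment of a unit by at most $C$.

\item[(F2)] The function $G(t)=\int\sigma(z-t)\,d\kappa(z)$ vanishes outside $[0,1]$.
On $[0,1]$ it equals $\big(\eps(1-t)^2-\sigma(\eps-t)^2/\eps\big)/(2-2\eps)$, so $|G|\le\eps$.
Since $\kappa$ annihilates affine functions, $\int\phi\,d\kappa=\int_0^1G\phi''$ for twice continuously differentiable $\phi$,
and $|\int\sigma(s+vz)\,d\kappa(z)|\le\eps|v|$ for all $s$ and $v$.

\item[(F3)] Suppose that $\E\sigma(Z)^2\le C$, and that the law of $Z$ restricted to an event $F$ has density at most $C\sqrt\eps$.
Then $\Pr(F,Z>0)\le C\sqrt\eps\,t+C/t^2$ for all $t>0$, which is $C\eps^{1/3}$ when $t=\eps^{-1/6}$.
By Cauchy-Schwarz, every event $E$ satisfies $\E(\sigma(Z);E\cap F)\le C\eps^{1/12}\Pr(E)^{1/4}$.
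\end{itemize}

Consider one unit $h$ with weights $\bv$. Units with $\E h(\bz)^2=0$ can be given empty gates and ignored, so normalize to $\E h(\bz)^2=1$.
Order the coordinates so that $|v_1|\ge|v_2|\ge\cdots$. Let
\[
A=\{l:|v_l|>\eps^{-1/2}\}=[j],\qquad M=\E(h\chi_A).
\]
For $|I|\le k$, let $E_I$ be the event that no coordinate outside $I$ with index less than $\max I$ is marked (with $\max\emptyset=0$).
Split $\int h\,d(\kappa^I\otimes\pi^{[K]\setminus I})$ into the contribution $T_I'$ of $E_I$ and the contribution $T_I''$ of its complement.

\begin{lemma}
\label{l:smooth}
$\sum_{|I|\le k}|T_I''|\le C\eps$.
\end{lemma}
{\bf Proof:} Continue the marking on all positive integers, with $v_l=0$ for $l>K$. Let $D=\{d_1<d_2<\cdots\}$ be the marked set.
For $I$ disjoint from $D$, let $T_{I,D}$ be the integral of $h$ using $\kappa$ on $I$, $\rho$ on $D$, and $\pi'$ elsewhere. Then
\[
T_I''=(1-c)^{-|I|}\,\E_D\big(T_{I,D};\ I\cap D=\emptyset,\ d_1<\max I\big).
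\]
Fix $D$, and let $V^2=\sum_{l\in D}v_l^2$. If $V=0$ and $d_1<\max I$, then $v_{\max I}=0$, so $T_{I,D}=0$. Assume therefore that $V>0$.

Let $Z=\sum_{l\in D}v_lz_l$, with the $z_l$ drawn from $\rho$, and let $\Phi(s)=\E\sigma(s+Z)$. We claim that, for $1\le r\le2k$,
\begin{equation}
\label{e:deriv}
|\Phi^{(r)}(s)|\le CV^{-r}\big(\E\sigma(s+Z)^2\big)^{1/2}.
\end{equation}
Adding $t$ to $s$ has the same effect as adding $tv_l/V^2$ to each marked $z_l$. Differentiating the shifted density gives $\Phi^{(r)}(s)=\E(\sigma(s+Z)\Psi)$, where
\[
\Psi=r!\sum_{\sum_lr_l=r}\ \prod_{l\in D}\frac{(-v_l/V^2)^{r_l}}{r_l!}\cdot\frac{\rho^{(r_l)}(z_l)}{\rho(z_l)} .
\]
For $1\le r_l\le2k$, the ratio $\rho^{(r_l)}/\rho$ has mean zero and finite variance under $\rho$.
So terms with different supports $\{l:r_l>0\}$ are orthogonal. Each support has at most $r$ elements and occurs in at most $C$ terms.
Each such term has second moment at most $CV^{-2r}$ times the product of $v_l^2/V^2$ over the support.
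Since $\sum_{l\in D}v_l^2/V^2=1$, we get $\E\Psi^2\le CV^{-2r}$, proving (\ref{e:deriv}).

Now split $I$ into the indices $I_0$ before $d_1$ and the nonempty set $I_1$ of indices after $d_1$.
Integrate first over $D$, then apply (F2) to each coordinate in $I_1$, and use (\ref{e:deriv}) with $r=2|I_1|$.
Integrate over the remaining coordinates using Cauchy-Schwarz and (F1). The result is
\[
|T_{I,D}|\le C\eps\,\E(h^2\mid D)^{1/2}\prod_{l\in I_1}\frac{v_l^2}{V^2}.
\]
There are at most $d_1^k$ choices of $I_0$. Let $\Gamma=\sup_m(d_{m+1}-d_1)/m\ge1$. Because $v_l^2$ is non-increasing, summation by parts gives
\[
\sum_{l\ge d_1}v_l^2\le\sum_m(d_{m+1}-d_m)v_{d_m}^2\le\Gamma V^2 .
\]
So the sum over $I_1$ of the product above is at most $k\Gamma^k$, and
\[
\sum_{|I|\le k}|T_I''|\le C\eps\,\E_D\Big(d_1^k\,\Gamma^k\,\E(h^2\mid D)^{1/2}\Big)\le C\eps\big(\E\,d_1^{2k}\Gamma^{2k}\big)^{1/2}.
\]
The variable $d_1$ is geometric, and $\Gamma$ is the supremum of the running averages of independent geometric variables.
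These averages form a reverse martingale, so $\Gamma$ has finite moments of all orders by Doob's inequality.
The laws of $d_1$ and $\Gamma$ depend only on $c$. \qed

Let $\omega_I=(1-c)^{(\max I)/4}$, so that $\Pr(E_I)^{1/4}\le C\omega_I$ and $\sum_{|I|\le k}\omega_I\le C$.
Call $I$ \term{borderline} if it is nonempty and $\eps^{-1/2}<|v_{\max I}|\le\eps^{-2}$.

\begin{lemma}
\label{l:rough}
For $|I|\le k$, $\ \big|q^{|I|}T_I'-\ind[I\subseteq A]\,M\big|\le C\omega_I\big(\eps^{1/12}+\ind[I\mbox{ is borderline}]\big)$.
\end{lemma}
{\bf Proof:} If $I\not\subseteq A$, then $|v_{\max I}|\le\eps^{-1/2}$. Integrating that coordinate first and using (F2) gives $|T_I'|\le C\sqrt\eps\,\Pr(E_I)$.

If $I$ is borderline, then $|T_I'|\le C\Pr(E_I)^{1/2}$ by (F1) and Cauchy-Schwarz. Also $M\le q^{j/2}\le\omega_I$, since $j\ge\max I$ and $q\le1-c$.

In the remaining case, $|v_l|>\eps^{-2}$ for every $l\in I$. Expand $\kappa^I$ into $3^{|I|}$ product probability measures with bounded coefficients.
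Under each of them, $h$ has second moment at most $C$, by (F1).
If some $l\in I$ has law $U_\eps$ or $U_1$, then the activation has density at most $1/(\eps|v_l|)\le\eps$. By (F3), this piece contributes at most $C\eps^{1/12}\omega_I$.

This leaves the piece $\delta_0^I$, whose coefficient is $1$. The event that $z_l=0$ for all $l\in A\setminus I$ implies $E_I$,
because $A$ is an initial segment containing $I$ and marked coordinates are nonzero. This event contributes exactly $q^{-|I|}M$.
On its complement, condition on the first $l\in A\setminus I$ with $z_l\ne0$. The activation then has density at most $C/|v_l|\le C\sqrt\eps$, and (F3) applies again. \qed

{\bf Proof} (of Lemma~\ref{l:unit}): Let $\eps$ range over the $m$ values $\eps_0,\eps_0^4,\eps_0^{16},\ldots,\eps_0^{4^{m-1}}$.
The corresponding intervals $(\eps^{-1/2},\eps^{-2}]$ are disjoint, so each $I$ is borderline for at most one value.
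Exactly $\binom ji$ sets of size $i$ lie in $A$. By Lemmas~\ref{l:smooth} and \ref{l:rough}, the average over $\eps$ of
\[
\sum_{i=0}^k\Big|\Delta_i(h)-\binom jiM\Big|
\]
is at most $C(\eps_0^{1/12}+1/m)$. Apply this to each $h_u/N_u$, multiply by $N_u$, and sum over $u$.
Some single value of $\eps$ then gives a total error of at most $C(\eps_0^{1/12}+1/m)N$.

Finally, if $j\ge1$, then the activation of $h$ on the intact input $\bx$ has density at most $C/|v_1|\le C\sqrt\eps$,
and $\E h(\bx)^2\le\E h(\bz)^2=1$ by Jensen's inequality. So (F3) gives $\E h(\bx)\le C\eps_0^{1/12}$.

Choosing $\eps_0$ small and $m$ large, in terms of $q$, $k$, $\eta$ and $\delta$ only, proves both inequalities.
The bound $|d\kappa/d\pi|\le C/\eps$ then depends only on those four quantities. \qed

\end{document}
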